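# Unsupervised domain adaptation beyond the margin with renormalized similarity functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study unsupervised domain adaptation for binary classification when the target domain is an unknown analytic deformation of the source. If the source classes are separated with margin $\gamma$, a deformation of size $O(\gamma)$ defeats every learner that ignores the target sample. We show that unlabeled target data raise this limit to order $1/\log(1/\gamma)$, for every distribution on the unit ball, and that this order is optimal. The deformation need not be identifiable, and the bounds contain no ideal joint error. We then give an algorithm that never searches for the deformation. An iterative reweighting, run separately on each unlabeled sample, produces a non-symmetric similarity between target points and source landmarks. This single similarity is good for every labeling that has an analytic separator with margin $\gamma$. In fixed dimension, the algorithm corrects deformations of size $1/\mathrm{polylog}(1/\gamma)$ with $\mathrm{polylog}(1/\gamma)$ examples and matrix operations.

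**Keywords** Transfer learning · Domain adaptation · Good similarity functions · Margin · Iterative reweighting

## 1 Introduction

A classifier is often used on data acquired under other conditions than its training data. A sensor may have been moved, or a lens may distort the image. The labels are unchanged, but every instance is displaced. If the displacement exceeds the gap between the classes, the classifier fails. *Unsupervised domain adaptation* (DA) tries to repair it using only unlabeled instances of the new domain.

The classical theory [3] bounds the target error by the source error, a distance between the marginal distributions, and the error $\nu$ of the best joint hypothesis. Morvant, Habrard and Ayache [19] turned this bound into an algorithm based on the good similarity functions of [1]. They match source points with target points and iteratively reweight the similarity so that matched points become close. Their work leaves three questions open. Does aligning the domains keep $\nu$ small? Can pairs of the same class be found without target labels? Can their heuristic renormalization, which helps on large rotations, be replaced by an automatic construction of a good similarity?

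Without assumptions, the first answer is negative [4,15,25]. Positive results restrict the problem in several ways. Goodness degrades in a controlled manner when the domains are close in $L^1$ or $\chi^2$ divergence [10]. Optimal transport recovers a shift that is itself a Monge map [9,11]. Linear shifts are identifiable under moment conditions that exclude symmetries of the data [14]. Self-training can follow a large shift through intermediate domains, provided each step is smaller than the margin [16]. To our knowledge, no earlier guarantee covers arbitrary distributions and general nonlinear deformations far larger than the margin.

In this article, we answer the three questions for analytic similarities, such as the Gaussian one, and analytic deformations. We assume no density, no cluster structure and no overlap of the supports. Let $d$ be the dimension, $\theta$ the size of the deformation, and $\epsilon$ the source mass violating the margin $\gamma$.

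We make two contributions. First, we prove that *any* deformation of size $\theta$ that aligns the marginals gives target error at most

$$2\epsilon+O\big(\theta\log(1/\gamma)\big)$$

in every dimension, and that the second term is optimal. Spurious alignments may exist, but they are harmless. Second, and mainly, we construct a similarity from unlabeled data whose plain vote over source landmarks has target error at most $4\epsilon+\eta$ whenever

$$\theta\le 1/\mathrm{poly}\big(d,\log(1/\gamma),1/\eta\big).$$

The construction iterates a contraction. Its cost is exponential in $d$ and, for fixed $d$, polynomial in $\log(1/\gamma)$ and $1/\eta$.

Sections 2 and 3 present the setting. Section 4 analyzes alignment and gives the lower bounds. Section 5 contains the algorithm and its analysis. Section 6 gives a variant for the square loss that is polynomial in the dimension, and Sect. 7 concludes.

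## 2 Domain adaptation

Let $X$ be the closed unit ball of $\mathbb R^d$. The source and target domains are distributions $P_S,P_T$ over $X\times\{-1,+1\}$, with marginals $D_S,D_T$ and classification errors $\mathrm{err}_S,\mathrm{err}_T$. The learner receives independent i.i.d. samples from $P_S$ and $D_T$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

**Theorem 1** [3] *For a hypothesis class $\mathcal H$ and every $h\in\mathcal H$,*

$$\mathrm{err}_T(h)\le \mathrm{err}_S(h)+\tfrac12 d_{\mathcal H\Delta\mathcal H}(D_S,D_T)+\nu,$$

*where $d_{\mathcal H\Delta\mathcal H}=2\sup_{h,h'\in\mathcal H}|\Pr_{D_S}[h\ne h']-\Pr_{D_T}[h\ne h']|$ and $\nu=\inf_{h\in\mathcal H}(\mathrm{err}_S(h)+\mathrm{err}_T(h))$.*

To measure deformations, consider a power series $f(x)=\sum_{k\ge0}f_kx^{\otimes k}$, where $f_k$ is a symmetric linear map from the Euclidean space $(\mathbb R^d)^{\otimes k}$ to $\mathbb R$ or $\mathbb R^d$. Using operator norms, put

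$$\|f\|_{(r)}=\sum_{k\ge0}r^k\|f_k\|.$$

This bounds $f$ on the ball of radius $r$. Symmetrization does not increase norms, so non-symmetric coefficients may be used to obtain upper bounds.

**Definition 1** Let $\mathcal A_\theta$ be the set of maps $A=\mathrm{id}+v$ with $\|v\|_{(3)}\le\theta$. The domain $P_T$ is a **$\theta$-deformation** of $P_S$ if it is the law of $(A(x),y)$, where $(x,y)\sim P_S$, for some $A\in\mathcal A_\theta$.

For example, $x\mapsto Qx+b$ has size $\|b\|+3\|Q-I\|$. The map $A$ is unknown to the learner.

**Lemma 1** *Let $A,B\in\mathcal A_\theta$, let $V=B\circ A$, and let $f$ be a real series. If $0<2\theta\le s\le3-r$, then*

$$\|f\circ V\|_{(r)}\le\|f\|_{(r+2\theta)},\qquad \|f\circ V-f\|_{(r)}\le\frac{2\theta}{s}\,\|f\|_{(r+s)}.$$

*Proof* Expand $f_k(x+v(x))^{\otimes k}-f_kx^{\otimes k}$. Operator norms are multiplicative under tensor products, so this series has norm at most $\|f_k\|((r+\theta)^k-r^k)$. Hence

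$$\|f\circ A-f\|_{(r)}\le\|f\|_{(r+\theta)}-\|f\|_{(r)},\qquad \|f\circ A\|_{(r)}\le\|f\|_{(r+\theta)}.$$

Writing $f\circ V-f=(f\circ B-f)\circ A+(f\circ A-f)$ gives $\|f\circ V-f\|_{(r)}\le\|f\|_{(r+2\theta)}-\|f\|_{(r)}$. The first claim follows by the triangle inequality, and the second by convexity of $r\mapsto\|f\|_{(r)}$. □

## 3 Learning with good similarity functions

A similarity is any function $K:X\times X\to[-1,1]$. It need not be symmetric or positive semi-definite.

**Definition 2** [1] $K$ is **$(\epsilon,\gamma,\tau)$-good** for $P$ if there is a (probabilistic) set $R$ of reasonable points, of mass at least $\tau$, such that a $1-\epsilon$ mass of examples $(x,y)$ satisfy $\mathbb E_{(x',y')\sim P}[yy'K(x,x')\mid x'\in R]\ge\gamma$.

We use goodness only through the following property.

**Definition 3** $P$ is **$(\epsilon,\gamma)$-separable** if there is a real series $g$, called a separator, with $\|g\|_{(3)}\le1$ and $\Pr_P[yg(x)<\gamma]\le\epsilon$.

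Suppose that $K(x,x')=p(x)f_{x'}(x)$ with $0<p\le1$ and $\|f_{x'}\|_{(3)}\le\beta$. If $K$ is $(\epsilon,\gamma,\tau)$-good for some $\tau>0$, then $P$ is $(\epsilon,\gamma/\beta)$-separable, with separator $\mathbb E[y'f_{x'}\mid x'\in R]/\beta$.

The Gaussian similarity $e^{-\|x-x'\|^2/b^2}$ used in [19] has this form, with $p(x)=e^{-\|x\|^2/b^2}$ and

$$\|f_{x'}\|_{(3)}=e^{(6\|x'\|-\|x'\|^2)/b^2}\le e^{5/b^2}.$$

Passing to Definition 3 thus adds at most $5/b^2$ to $\log(1/\gamma)$. From now on,

$$0<\gamma\le\tfrac12,\qquad n=\lceil\log_2(2/\gamma)\rceil\ge2 .$$

## 4 Unsupervised domain adaptation by alignment

### 4.1 Optimization problem

Let $\psi(t)=\min(1,\max(0,2t/\gamma-1))$, which vanishes for $t\le\gamma/2$ and equals $1$ for $t\ge\gamma$. For distributions on the ball of radius $2$, define

$$d_\gamma(D,D')=\sup_{\|f\|_{(2)},\|f'\|_{(2)}\le1}\big|\mathbb E_D[\psi(f)\psi(f')]-\mathbb E_{D'}[\psi(f)\psi(f')]\big|.$$

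The product $\psi(f)\psi(f')$ is an average of indicators of sets $\{f>a\}\cap\{f'>a'\}$. Since $2\cdot\mathbb 1_{E\cap F}=\mathbb 1_E+\mathbb 1_F-\mathbb 1_{E\Delta F}$, we have $d_\gamma\le d_{\mathcal H\Delta\mathcal H}$ for the class $\mathcal H$ of thresholded series.

In this section $0<\theta\le1/2$. Write $BD$ for the image of $D$ under $B$. Given empirical marginals $\hat D_S,\hat D_T$ of $m$ points each, the alignment problem is

$$\min_{B\in\mathcal A_\theta}\ d_\gamma(\hat D_S,B\hat D_T).\tag{1}$$

### 4.2 Theoretical aspects

#### 4.2.1 Generalization ability

An aligning map $B$ need not invert $A$. However, $V=B\circ A$ almost preserves $D_S$, so every application of $V$ moves about the same mass across the decision boundary. We show that an orbit of $V$ can cross this boundary only a few times. The tool is polynomial interpolation along orbits, which comes from the averaging theory of near-identity maps [13].

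**Theorem 2** *Let $P_S$ be $(\epsilon,\gamma)$-separable with separator $g$, and let $P_T$ be a $\theta$-deformation of $P_S$. For every $B\in\mathcal A_\theta$,*

$$\mathrm{err}_T(\operatorname{sign}g\circ B)\le2\epsilon+22\,n\theta+4\sqrt{n\,d_\gamma(D_S,BD_T)}.$$

*Proof* We may assume $\theta\le1/22$. Put

$$V=B\circ A,\quad \Delta=d_\gamma(D_S,VD_S),\quad g_t=g\circ V^t,\quad \partial f=f\circ V-f,$$

and $N_0=\lfloor1/(4e\theta)\rfloor\ge1/(22\theta)$. Lemma 1 gives $\|g_t\|_{(2)}\le1$ for $t\le N_0$. Applied $k$ times with $s=1/k$, it also gives $\|\partial^kg\|_{(2)}\le(2\theta k)^k$ for $1\le k\le N_0$.

Fix $x\in X$. In Newton's formula $g_t(x)=\sum_{k\le N_0}\binom tk\partial^kg(x)$, let $\Pi_x(t)$ be the sum of the terms with $k\le n$. This is a polynomial in $t$ of degree at most $n$. For integers $0\le t\le N_0$,

$$|g_t(x)-\Pi_x(t)|\le\sum_{k>n}(eN_0/k)^k(2\theta k)^k\le2^{-n}\le\gamma/2.$$

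For $0\le t<N_0$, let

$$p_t=\mathbb E_{D_S}\big[\psi(g_t)\psi(-g_{t+1})+\psi(-g_t)\psi(g_{t+1})\big].$$

The integrand is at most $1$. When it is nonzero, $\Pi_x$ changes sign strictly between $t$ and $t+1$. Therefore $\sum_{t<N_0}p_t\le n$.

Replacing $D_S$ by $VD_S$ turns $p_t$ into $p_{t+1}$, so $p_t\ge p_0-2t\Delta$. Summing over $t<N$ gives $p_0\le n/N+(N-1)\Delta$ for every $N\le N_0$. The choice $N=\min(N_0,\lceil\sqrt{n/\Delta}\rceil)$ yields

$$p_0\le22n\theta+2\sqrt{n\Delta}.$$

If $yg_0(x)\ge\gamma$ and $yg_1(x)\le0$, then $\psi(yg_0)\psi(-yg_1)+1-\psi(g_1)-\psi(-g_1)=1$ at $x$. Hence

$$\Pr_{P_S}[yg_1(x)\le0]\le\epsilon+p_0+\mathbb E_{VD_S}[1-\psi(g)-\psi(-g)]\le2\epsilon+p_0+2\Delta,$$

where the last step uses $f'=1$ in the definition of $d_\gamma$. Finally, $\Delta\le\sqrt{n\Delta}$. □

After alignment, the joint error $\nu$ is thus at most $3\epsilon+22n\theta+4\sqrt{n\,d_{\mathcal H\Delta\mathcal H}}$. The unobservable term of Theorem 1 is controlled by the source margin, the size of the deformation and the distance being minimized.

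**Corollary 1** *Suppose also that $A$ has a left inverse in $\mathcal A_\theta$, as rigid motions do. Let $\hat B$ solve (1) to within $1/\sqrt m$, where $m\ge Cn^2\eta^{-4}(\gamma^{-2}+\log(2/\delta))$. With probability at least $1-\delta$, every separator $g$ satisfies*

$$\mathrm{err}_T(\operatorname{sign}g\circ\hat B)\le2\epsilon+22n\theta+\eta.$$

*Proof* All the functions $f$ and $f\circ B$ occurring in (1) have $\|\cdot\|_{(3/2)}\le1$. They are linear forms of norm at most $1$ in the vector $((2/3)^kx^{\otimes k})_{k\ge0}$, whose norm is at most $2$ on $X$. Their Rademacher complexity is therefore $O(1/\sqrt m)$.

By the contraction inequality and $4ab=(a+b)^2-(a-b)^2$, the products of two ramps have complexity $O(1/(\gamma\sqrt m))$. The standard deviation bound [2] then shows that the objective of (1) is within $\xi=C(\gamma^{-1}+\sqrt{\log(2/\delta)})/\sqrt m$ of its population value, uniformly in $B$. The population value vanishes at the left inverse of $A$. Thus $d_\gamma(D_S,\hat BD_T)\le3\xi$, and Theorem 2 applies. □

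#### 4.2.2 Optimality analysis

**Theorem 3** *The following statements hold for all sufficiently small $\gamma$. In each, the source is $(0,\gamma)$-separable and known to the learner.*

*(i) There is a source in dimension one such that every learner that uses no target sample has expected error at least $1/4$ on some $6\gamma$-deformation.*

*(ii) For every $\theta\ge\sqrt\gamma$, there is a source in dimension two such that every learner, even knowing $D_T$, has expected error at least $c\min(1,\theta\log(1/\gamma))$ on some rotation of size at most $\theta$.*

*Proof* (i) Take the uniform distribution on $(-3\gamma,-1)$ and $(3\gamma,+1)$, with $g(x)=x/3$. Under the identity and under the translation by $6\gamma$, the point $3\gamma$ has mass $1/2$ and opposite labels.

(ii) Let $k=\lfloor\frac14\log_5(1/\gamma)\rfloor$ and $q=\lceil3\pi/(k\theta)\rceil\le\gamma^{-3/4}$. Let $D_S$ be uniform on the $2kq$ points of the unit circle with angles $(j+\frac12)\pi/(kq)$. Label them by the sign of

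$$g(x)=5^{-k}\operatorname{Im}(x_1+ix_2)^k.$$

Then $\|g\|_{(3)}\le(3\sqrt2/5)^k\le1$. At the $j$th point, $g=5^{-k}\sin((j+\frac12)\pi/q)$, so $|g|\ge5^{-k}/q\ge\gamma$.

The rotation by $\pi/(kq)$ has size at most $\theta$ and preserves $D_S$. It and the identity give targets with the same marginal whose labels differ on a mass $1/q$. The expected error on one of them is at least $1/(2q)$. □

## 5 An iterative reweighting: a way to avoid the search for the deformation

Problem (1) is not convex. We now replace it by a fixed-point computation carried out in each domain separately.

### 5.1 A new projection space

Let $\Phi(x)=(2^{-k}x^{\otimes k})_{k\ge0}$, a vector of the Hilbert space $\mathcal F=\bigoplus_k(\mathbb R^d)^{\otimes k}$. Then $\langle\Phi(x),\Phi(x')\rangle=(1-\langle x,x'\rangle/4)^{-1}$, and $1\le\|\Phi\|^2\le4/3$ on $X$. Given $0<\kappa\le1/2$, set

$$L=(2/\kappa)^{2d+2},\qquad\lambda=L^{-1/\kappa},\qquad\ell=\log(1/\lambda).$$

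Note that $\lambda\le\min(\kappa/2,1/16)$ and $\ell\ge1/\kappa$.

For a bounded, positive, invertible operator $M$ on $\mathcal F$, define a weight and two projections:

$$\omega_M(x)=\frac1{\langle\Phi(x),M^{\kappa-1}\Phi(x)\rangle},\qquad u_M=\sqrt{\omega_M}\,M^{(\kappa-1)/2}\Phi,\qquad z_M=\sqrt{\omega_M}\,M^{-1/2}\Phi.$$

The vector $u_M(x)$ has norm $1$, and $\|z_M(x)\|^2\le L$ whenever $M\succeq\lambda I$. The reweighting step for a distribution $D$ on $X$ is

$$\mathcal T_D(M)=\lambda I+\mathbb E_D[\omega_M\,\Phi\Phi^*].$$

Without the term $\lambda I$, this is the iteration for the Petz–Augustin mean of order $1/\kappa$, analyzed by Chu, Tseng and Li [6] following Cohen and Peng [7]. At $\kappa=0$ it becomes the normalization of Tyler [24] and Forster [12].

**Algorithm 1** Adaptation with a renormalized similarity

> **input** $m$ unlabeled source points, $m$ unlabeled target points, $m$ further labeled source landmarks $(x_j,y_j)$, parameters $\kappa$ and $J$
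>
> 1. $\hat M_S\leftarrow\lambda I$ and $\hat M_T\leftarrow\lambda I$.
> 2. Repeat $J$ times: $\hat M_S\leftarrow\mathcal T_{\hat D_S}(\hat M_S)$ and $\hat M_T\leftarrow\mathcal T_{\hat D_T}(\hat M_T)$.
> 3. Define $K^\star(x,x')=L^{-1}\langle u_{\hat M_T}(x),z_{\hat M_S}(x')\rangle^2\in[0,1]$.
>
> **return** $h(x)=\operatorname{sign}\sum_{j=1}^my_jK^\star(x,x_j)$

**Theorem 4** *There are absolute constants $c_0,c,C>0$ with the following property. Let $\eta,\delta\in(0,1)$, and run Algorithm 1 with*

$$\kappa=c_0\eta/n^2,\qquad J\ge C\kappa^{-1}\log(\ell/\eta),\qquad m\ge(2n/\eta)^{Cd}\log(2/\delta).$$

*Let $P_S$ be any $(\epsilon,\gamma)$-separable domain, and let $P_T$ be any $\theta$-deformation of it with*

$$\theta\le\frac{c\,\eta^5}{d^3\,n^8\log^3(2n/\eta)}.\tag{2}$$

*Then, with probability at least $1-\delta$, we have $\mathrm{err}_T(h)\le4\epsilon+\eta$ and*

$$\mathbb E_{(x,y)\sim P_T}\Big[1-L\,\mathbb E_{(x',y')\sim P_S}[yy'K^\star(x,x')]\Big]_+\le4\epsilon+\eta.\tag{3}$$

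In the language of [1], inequality (3) says that $K^\star$ is good in hinge loss for the target, with *every source point* reasonable. Its margin is $1/L$, which is inverse polylogarithmic in $1/\gamma$ for fixed $d$ and $\eta$. No label is used to build it.

Convergence is measured in the Thompson metric

$$\rho(M,M')=\inf\{t\ge0:e^{-t}M\preceq M'\preceq e^tM\},$$

which is complete on bounded, positive, invertible operators [23]. We also use three classical inequalities, valid for positive operators and $0<a\le1$.

- Löwner–Heinz [20]: $G\preceq G'$ implies $G^a\preceq G'^a$.
- Subadditivity [18]: $\operatorname{tr}(\sum_kG_k)^a\le\sum_k\operatorname{tr}G_k^a$.
- Powers–Størmer [21]: $\|G-G'\|_{\rm HS}^2\le\|G^2-G'^2\|_{\rm tr}$, in the Hilbert–Schmidt and trace norms.

The contraction argument in the next lemma is that of [6].

**Lemma 2** *$\mathcal T_D$ contracts $\rho$ by the factor $1-\kappa$. Its unique fixed point $M_D$ satisfies $\lambda I\preceq M_D\preceq2I$ and $\omega_{M_D}\le2$. For every $M$,*

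$$\rho(M,M_D)\le\rho(M,\mathcal T_D(M))/\kappa.\tag{4}$$

*Proof* If $\rho(M,M')\le t$, the Löwner–Heinz inequality gives $|\log(\omega_{M'}/\omega_M)|\le(1-\kappa)t$. This proves the contraction, and Banach's theorem gives the fixed point and (4).

Let $\mu=\|M_D\|$. Then $\omega_{M_D}\|\Phi\|^2\le\mu^{1-\kappa}$, so $\mu\le\lambda+\mu^{1-\kappa}$. If $\mu>2$, then $\mu-\mu^{1-\kappa}\ge\kappa\log2>\lambda$, a contradiction. □

### 5.2 Selecting the pairs without labels

Fix $D$, and let $\omega,u,z$ correspond to $M=M_D$. The function

$$r(x,x')=\langle u(x),z(x')\rangle=\sqrt{\omega(x)\omega(x')}\,\langle\Phi(x),M^{\kappa/2-1}\Phi(x')\rangle$$

is symmetric. Since $\mathbb E_D[zz^*]=I-\lambda M^{-1}\preceq I$, we have

$$\mathbb E_{x'\sim D}\,r(x,x')^2\le1\quad\text{for every }x.\tag{5}$$

Thus $r^2$ is a fractional matching of $D$ with itself. The central fact is that this matching is almost perfect and almost always joins points of the same class.

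**Lemma 3** *Suppose that $2\kappa n\le1$. For every $(\epsilon,\gamma)$-separable $P$ with marginal $D$, and independent $(x,y),(x',y')\sim P$,*

$$\mathbb E\big[yy'\,r(x,x')^2\big]\ge1-4\epsilon-7\kappa n^2.$$

The proof rests on a simple effect. Multiplying by the separator and renormalizing costs a factor $\mathrm{poly}(1/\gamma)$ in the operator order, and the power $\kappa$ reduces this factor to $1+O(\kappa n)$. The passage from the resulting almost invariant operator to a kernel follows the use of the Powers–Størmer inequality by Connes [8].

*Proof* Define $Z:\mathcal F\to L^2(D)$ by $Zb=\sqrt\omega\,\langle\Phi,b\rangle$, so that $M=\lambda I+Z^*Z$. Let $G=ZZ^*$ and $\sigma=G^\kappa$. The integral operator with kernel $r$ is

$$\mathbf R=ZM^{\kappa/2-1}Z^*=G(G+\lambda)^{\kappa/2-1}\succeq0.$$

*Step 1: $\mathbf R^2$ is close to $\sigma$.* Write $G=\sum_kG_k$, where $G_k$ has kernel $4^{-k}\sqrt{\omega(x)\omega(x')}\langle x,x'\rangle^k$. Its rank is at most $\binom{k+d-1}{k}$ and its norm is at most $2\cdot4^{-k}$. Subadditivity gives

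$$\operatorname{tr}G^{\kappa/2}\le2^{\kappa/2}(1-2^{-\kappa})^{-d}\le\sqrt2\,(2/\kappa)^d.$$

For an eigenvalue $t>0$ of $G$, the corresponding eigenvalue of $\sigma-\mathbf R^2$ satisfies

$$0\le t^\kappa\Big(1-\Big(\frac t{t+\lambda}\Big)^{2-\kappa}\Big)\le\min\Big(t^\kappa,\frac{2\lambda t^\kappa}{t+\lambda}\Big)\le\min(t^\kappa,2/L)\le\sqrt{2/L}\;t^{\kappa/2}.$$

By the choice of $L$, it follows that $\|\sigma-\mathbf R^2\|_{\rm tr}\le\kappa$. Moreover, $\mathbf R^2\preceq G(G+\lambda)^{\kappa-1}\preceq\sigma$, and the middle operator has trace $\mathbb E\|u\|^2=1$. Hence

$$\mathbb E\,r^2=\operatorname{tr}\mathbf R^2\ge1-\kappa,\qquad\operatorname{tr}\sigma\le2.$$

*Step 2: $\sigma$ almost commutes with rational functions of the separator.* Let $g$ be a separator, with coefficients $g_j$. Define $S_g$ on $\mathcal F$ by $(S_gb)_k=\sum_j2^j(g_j\otimes I)b_{j+k}$. Then $\|S_g\|\le\|g\|_{(2)}\le1$ and $S_g\Phi(x)=g(x)\Phi(x)$.

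Complexify the spaces and identify bounded functions with multiplication operators on $L^2(D)$. We have $gZ=ZS_g^*$. For $s>0$, this gives $(s\pm ig)Z=Z(s\pm iS_g^*)$, and so

$$(s\pm ig)\,G\,(s\pm ig)^*\preceq(1+s)^2G.$$

Put $U_s=(s+ig)/|s+ig|$ and $w=(1+s)/|s+ig|\le1+1/s$. The last inequality shows that $wGw$ dominates both $U_sGU_s^*$ and $U_s^*GU_s$. By Löwner–Heinz, $\sigma'=(wGw)^\kappa$ dominates both $U_s\sigma U_s^*$ and $U_s^*\sigma U_s$.

The ordered eigenvalues of $wGw$ are at most $(1+1/s)^2$ times those of $G$. Thus $\operatorname{tr}\sigma'\le(1+1/s)^{2\kappa}\operatorname{tr}\sigma$. Writing $[\cdot,\cdot]$ for the commutator, we obtain

$$\|[U_s^2,\sigma]\|_{\rm tr}=\|U_s\sigma U_s^*-U_s^*\sigma U_s\|_{\rm tr}\le2(\operatorname{tr}\sigma'-\operatorname{tr}\sigma)\le4\big((1+1/s)^{2\kappa}-1\big).$$

For $s\ge\gamma$ we have $2\kappa\log(1+1/s)\le2\kappa n\le1$, so the right side is at most $16\kappa\log(1+1/s)$. Taking adjoints shows that the same bound holds with $\operatorname{Im}U_s^2=2sg/(s^2+g^2)$ in place of $U_s^2$.

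*Step 3: integration over the scales.* Let

$$\alpha=\arctan(g/\gamma)=\int_\gamma^\infty\operatorname{Im}(U_s^2)\,\frac{ds}{2s}.$$

Step 2 gives

$$\|[\alpha,\sigma]\|_{\rm tr}\le8\kappa\Big(\int_\gamma^1\log\frac2s\,\frac{ds}s+\int_1^\infty\frac{ds}{s^2}\Big)\le4\kappa(n^2+2).$$

For $W=e^{i\alpha}$, we have $[W,\sigma]=i\int_0^1e^{it\alpha}[\alpha,\sigma]e^{i(1-t)\alpha}\,dt$. The same bound therefore holds for $[W,\sigma]$. By Powers–Størmer and Step 1,

$$\mathbb E\big[r^2\,|W(x)-W(x')|^2\big]=\|W\mathbf RW^*-\mathbf R\|_{\rm HS}^2\le\|[W,\mathbf R^2]\|_{\rm tr}\le\kappa(4n^2+10).$$

If $y\ne y'$ and both examples have margin $\gamma$, then $\pi/2\le|\alpha(x)-\alpha(x')|\le\pi$, so $|W(x)-W(x')|^2\ge2$. By (5) and symmetry, the pairs containing a margin violation have total weight at most $2\epsilon$. Therefore

$$\mathbb E[r^2\,\mathbb 1_{y\ne y'}]\le2\epsilon+\kappa(2n^2+5).$$

Subtracting twice this quantity from $\mathbb E\,r^2\ge1-\kappa$ proves the lemma, since $n\ge2$. □

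### 5.3 Stability under deformations

We next show that a source point and its image receive almost the same projection, although the two domains are processed separately. We need two technical lemmas, proved in the Appendix. They hold for any $0<\lambda\le1/16$, with $\ell=\log(1/\lambda)$. The second is a multiplicative perturbation bound of the kind known for polar factors [17].

**Lemma 4** *Let $A\in\mathcal A_\theta$, and suppose that $\xi=4\ell\theta+\lambda\le1$. There is an operator $Q$ on $\mathcal F$ such that $\|Q-I\|\le\xi$ and $\|\Phi(A(x))-Q\Phi(x)\|\le\xi\sqrt\lambda$ whenever $x,A(x)\in X$.*

**Lemma 5** *Suppose that $\lambda I\preceq M\preceq2I$, $\|Q-I\|\le\xi$, $\rho(M',QMQ^*)\le\xi$ and $\xi\ell\le c$. Then*

$$\|M'^{-a}QM^a-I\|\le C\xi\ell\qquad\text{for }\tfrac14\le a\le\tfrac12.\tag{6}$$

*If moreover $x,x'\in X$ and $\|\Phi(x')-Q\Phi(x)\|\le\xi\sqrt\lambda$, then*

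$$\Big|\frac{\omega_{M'}(x')}{\omega_M(x)}-1\Big|\le C\xi\ell,\qquad\|u_{M'}(x')-u_M(x)\|\le C\xi\ell.\tag{7}$$

Let $M_S,M_T$ be the fixed points for $D_S$ and $D_T=AD_S$.

**Lemma 6** *For $D_S$-almost every $x$,*

$$\|u_{M_T}(A(x))-u_{M_S}(x)\|\le C(\theta\ell^3/\kappa+\kappa).$$

*Proof* Put $\xi=4\ell\theta+\lambda$. Since $\lambda\ell^2/\kappa\le\ell^3e^{-\ell}\le C\kappa$, it suffices to prove the bound $C\xi\ell^2/\kappa$. Both vectors have norm $1$, so we may assume that $\xi\ell^2/\kappa$ is below a small constant.

Take $Q$ from Lemma 4 and set $M'=QM_SQ^*$. Write $Q^{-1}\Phi(A(x))=\Phi(x)+e(x)$, where $\|e(x)\|\le2\xi\sqrt\lambda$. The quadratic form of $Q^{-1}\mathcal T_{D_T}(M')(Q^*)^{-1}$ at $b\in\mathcal F$ is

$$\lambda\|(Q^*)^{-1}b\|^2+\mathbb E_{D_S}\big[\omega_{M'}(A(x))\langle\Phi(x)+e(x),b\rangle^2\big].$$

By (7), it is within a factor $1\pm C\xi\ell$ of

$$F(b)=\lambda\|b\|^2+\mathbb E_{D_S}\big[\omega_{M_S}\langle\Phi+e,b\rangle^2\big].$$

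With $e=0$, this last form would equal $\langle b,M_Sb\rangle$. Minkowski's inequality and $\omega_{M_S}\le2$ give

$$\big|F(b)^{1/2}-\langle b,M_Sb\rangle^{1/2}\big|\le3\xi\sqrt\lambda\,\|b\|\le3\xi\langle b,M_Sb\rangle^{1/2}.\tag{8}$$

Hence $\rho(\mathcal T_{D_T}(M'),M')\le C\xi\ell$, and (4) gives $\rho(M_T,M')\le C\xi\ell/\kappa$. Apply (7) to $M_S$ and $M_T$, with $C\xi\ell/\kappa$ in place of $\xi$. □

### 5.4 Generalization ability

*Proof of Theorem 4* We use a standard consequence of McDiarmid's inequality. With probability at least $1-\delta/3$, the mean of $m$ i.i.d. Hilbert space vectors of norm at most $L$ is within $\zeta=CL\sqrt{\log(2/\delta)/m}$ of its expectation.

For either marginal $D$, with $M=M_D$,

$$M^{-1/2}\mathcal T_{\hat D}(M)M^{-1/2}-I=\mathbb E_{\hat D}[z_Mz_M^*]-\mathbb E_D[z_Mz_M^*],$$

and $\|z_Mz_M^*\|_{\rm HS}\le L$. Hence (4) gives $\rho(M_D,M_{\hat D})\le C\zeta/\kappa$. After $J$ steps, the iterate is within $(1-\kappa)^J(\ell+1)$ of $M_{\hat D}$.

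Fix a small constant $c_1$. For the stated $m$ and $J$, with probability at least $1-2\delta/3$,

$$\rho(\hat M_S,M_S)\le c_1\eta/\ell,\qquad\rho(\hat M_T,M_T)\le c_1\eta/\ell.$$

Define

$$\Lambda=\mathbb E_{P_S}[y\,z_{M_S}z_{M_S}^*],\qquad\hat\Lambda=\mathbb E_{P_S}[y\,z_{\hat M_S}z_{\hat M_S}^*].$$

We have $z_{\hat M_S}=(\omega_{\hat M_S}/\omega_{M_S})^{1/2}\,\hat M_S^{-1/2}M_S^{1/2}z_{M_S}$. By Lemma 5 with $Q=I$, both the scalar factor and the operator factor are within $Cc_1\eta$ of the identity. Since $\mathbb E[z_{M_S}z_{M_S}^*]\preceq I$, we obtain $\|\Lambda\|\le1$ and $\|\hat\Lambda-\Lambda\|\le Cc_1\eta$.

Write $u=u_{M_S}(x)$ and $\hat u=u_{\hat M_T}(A(x))$. Lemmas 5 and 6 give, almost surely,

$$|\langle\hat u,\hat\Lambda\hat u\rangle-\langle u,\Lambda u\rangle|\le C(c_1\eta+\kappa+\theta\ell^3/\kappa).$$

Recall that $\ell=(2d+2)\kappa^{-1}\log(2/\kappa)$. Choosing $c_1$, then $c_0$, and then the constant $c$ in (2) small enough makes the right side at most $\eta/4$. We may also require $7\kappa n^2\le\eta/4$.

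The quantity $1-y\langle u,\Lambda u\rangle$ is nonnegative, and by Lemma 3 its expectation is at most $4\epsilon+\eta/4$. Therefore

$$\mathbb E_{P_S}\big[1-y\langle\hat u,\hat\Lambda\hat u\rangle\big]_+\le4\epsilon+\eta/2.$$

This proves (3), because $\langle\hat u,\hat\Lambda\hat u\rangle=L\,\mathbb E_{(x',y')\sim P_S}[y'K^\star(A(x),x')]$.

The classifier $h$ replaces $\hat\Lambda$ by its empirical mean over the independent landmarks. With probability at least $1-\delta/3$, this changes it by at most $\zeta\le\eta/2$ in norm. The hinge loss is then at most $4\epsilon+\eta$, and it bounds the classification error. □

### 5.5 Complexity

Each iterate has the form $\lambda I+Z^*Z$, where $Z$ has the $m$ rows $\sqrt{\omega_i/m}\,\Phi(x_i)$. For any power function $f$,

$$f(\lambda I+Z^*Z)=f(\lambda)I+Z^*\tilde f(ZZ^*)Z,\qquad\tilde f(t)=\frac{f(\lambda+t)-f(\lambda)}t.$$

The algorithm therefore needs only evaluations of $(1-\langle x,x'\rangle/4)^{-1}$ and $O(J)$ products and eigendecompositions of $m\times m$ matrices. We count these operations in real arithmetic.

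The exponent $O(d)$ in the sample size matches the cost of learning without any shift, up to a constant factor. Indeed, fix $d$. Lagrange interpolation realizes every labeling of a regular grid of $q^d$ points by a polynomial with $\|\cdot\|_{(3)}\le e^{O_d(q)}$. Separators with margin $\gamma$ thus shatter $\Omega_d(n^d)$ points, and that order of labeled examples is necessary even when $\theta=0$.

## 6 Considering high dimensions: a single whitening step

If the labels are well approximated in square loss, the weights can be dropped and the exponential dependence on $d$ disappears. The resulting method is a kernel form of correlation alignment [22].

In this section $\gamma\le1/4$ and $\lambda=\gamma^2$. Let $N_S=\lambda I+\mathbb E_{\hat D_S}[\Phi\Phi^*]$ and $N_T=\lambda I+\mathbb E_{\hat D_T}[\Phi\Phi^*]$, each computed from $m\ge C\gamma^{-8}\log(2/\delta)$ points.

**Theorem 5** *Let $P_T$ be a $\theta$-deformation of $P_S$, with $\theta n^2+\gamma^2n\le c$. With probability at least $1-\delta$, the following holds. If $f=\langle w,\Phi\rangle$ satisfies $\|w\|\le1/\gamma$ and $\mathbb E_{P_S}(f-y)^2\le\epsilon\le1$, then $\tilde f=\langle N_T^{-1/2}N_S^{1/2}w,\Phi\rangle$ satisfies*

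$$\big(\mathbb E_{P_T}(\tilde f-y)^2\big)^{1/2}\le\sqrt\epsilon+C(\theta n^2+\gamma^2n).$$

*Proof* Take $\xi$ and $Q$ from Lemma 4. By the concentration bound of Sect. 5.4, $N_S$ and $N_T$ are within $\rho$-distance $\lambda$ of their population versions. The computation leading to (8), with all weights equal to $1$, then gives $\rho(N_T,QN_SQ^*)\le C\xi$. By (6), $H=N_T^{-1/2}QN_S^{1/2}$ satisfies $\|H-I\|\le C\xi\ell$.

Put $b=N_S^{1/2}w$, so that $\|b\|^2\le2(\mathbb E_{D_S}f^2+\lambda\|w\|^2)\le10$. We have

$$\tilde f(A(x))-f(x)=\langle b,(H-I)N_S^{-1/2}\Phi(x)\rangle+\langle b,N_T^{-1/2}(\Phi(A(x))-Q\Phi(x))\rangle.$$

The second moment operator of $N_S^{-1/2}\Phi$ under $D_S$ is at most $2I$, so the first term has $L^2$ norm at most $C\xi\ell$. The second term is at most $C\xi$. Since $\ell\le2n$, the triangle inequality concludes the proof. □

## 7 Conclusion and perspectives

For analytic deformations, unlabeled target data replace the margin by its logarithm in the condition for successful adaptation. Alignment controls the joint error, and an iterative reweighting finds both same-class pairs and a good cross-domain similarity without labels. These results support the program of [19], although they do not analyze its algorithm. Three questions remain.

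**The optimal threshold with an efficient algorithm** Theorem 2 reaches deformations of order $1/n$, whereas Theorem 4 requires about $1/n^8$. We do not know whether this gap is necessary.

**Classification in high dimension** Corollary 1 is dimension-free but not efficient, and Theorem 5 needs a small square loss. An algorithm polynomial in $d$ under the margin assumption alone remains open. It may have to use the source labels when building the pairs: like the low-crossing structures of Chazelle and Welzl [5], our matching serves all separators at once.

**Inexact deformations** The proof of Theorem 4 uses that the target is exactly a deformation of the source. Additional noise and changes in the class proportions are not covered.

## Appendix

### Proof of Lemma 4

Let $p=\lceil3\ell\rceil\le4\ell$. Write $A=\mathrm{id}+v$ and $\bar v(t)=\sum_i\|v_i\|t^i$. For $k\le p$, expand

$$2^{-k}\big((x+v(x))^{\otimes k}-x^{\otimes k}\big)=\sum_jE_{kj}\,2^{-j}x^{\otimes j},$$

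and put $E_{kj}=0$ for $k>p$. By multiplicativity of operator norms, $\|E_{kj}\|$ is at most $2^{j-k}$ times the coefficient of $t^{j-k}$ in the Laurent series $(1+\bar v(t)/t)^k-1$. These coefficients are nonnegative and nondecreasing in $k$.

Let $b_i$ be $2^i$ times the coefficient of $t^i$ for $k=p$. The block diagonal $j-k=i$ of $E=(E_{kj})$ has norm at most $b_i$. Consequently,

$$\|E\|\le\sum_ib_i=(1+\bar v(2)/2)^p-1\le e^{p\theta/2}-1\le p\theta\le\xi.$$

Take $Q=I+E$. The vectors $\Phi(A(x))$ and $Q\Phi(x)$ agree in all degrees $k\le p$. Their difference has norm at most $2(\sum_{k>p}4^{-k})^{1/2}\le2^{1-p}\le\lambda^{3/2}\le\xi\sqrt\lambda$. □

### Proof of Lemma 5

For every $t\ge0$, the operator $Q^{-1}(M'+t)(Q^*)^{-1}$ lies between $(1-C\xi)(M+t)$ and $(1+C\xi)(M+t)$. Inverting gives

$$Q^*(M'+t)^{-1}Q=(M+t)^{-1/2}(I+\Xi_t)(M+t)^{-1/2},\qquad\|\Xi_t\|\le C\xi.$$

Using $M^{-a}=\frac{\sin\pi a}\pi\int_0^\infty t^{-a}(M+t)^{-1}dt$, we get

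$$Q^*M'^{-a}QM^a-I=\frac{\sin\pi a}\pi\int_0^\infty t^{-a}(M+t)^{-1/2}\,\Xi_t\,(M+t)^{-1/2}M^a\,dt.$$

The spectrum of $M$ lies in $[\lambda,2]$, so

$$\|(M+t)^{-1/2}\|\le(\lambda+t)^{-1/2},\qquad\|(M+t)^{-1/2}M^a\|\le\min\big((\lambda+t)^{a-1/2},2t^{-1/2}\big).$$

The norm of the integral is therefore at most

$$C\xi\Big(\lambda^{a-1}\int_0^\lambda t^{-a}dt+\int_\lambda^1\frac{dt}t+2\int_1^\infty t^{-a-1}dt\Big)\le C\xi\ell.$$

Multiplying on the left by $(Q^*)^{-1}$ proves (6).

Next, $\|M'^{-a}\|\le C\lambda^{-1/2}$ and $\|M^{-a}\Phi(x)\|\ge2^{-1/2}$. Together with (6), these give

$$\|M'^{-a}\Phi(x')-M^{-a}\Phi(x)\|\le C\xi\ell\,\|M^{-a}\Phi(x)\|.$$

For $a=(1-\kappa)/2$, the two weights in (7) are the inverse squared norms of these two vectors, and the two projections are their directions. This proves (7). □
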